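# Optimal Error Injection for Learning Error Propagation in Multi-Stage Artificial Intelligence Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Error propagation in an artificial intelligence (AI) system can be estimated from experiments in which errors are injected on purpose. This paper asks which injection schedule is the most informative. The question is difficult because of i) the design space: a schedule may be randomized and may react to the data; ii) nonconvexity: the constraint bounds the amplitude of the input rather than its power; and iii) depth: every stage reshapes the injected signal. We study a serial pipeline with exponential propagation kernels at a high frame rate. For a link at any depth, a single square wave carries at least $1-\eta$ times the Fisher information of any given schedule, where $\eta$ is the share of the receiving stage's errors that descend from injections. In the small-signal limit, square waves are exactly optimal and are the only admissible schedules. For the link next to the injector, mixtures of rectangular waves are optimal at every signal strength. The main tool is a new monotonicity theorem for the heat flow of bounded signals.

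## 1 Introduction

AI systems in safety-critical uses, such as autonomous driving, pass information through a series of stages. An error at one stage can cause further errors downstream, which is called error propagation (EP). Field data on EP are scarce. Pan et al. (2026) therefore generate data with an error injector (EI), which corrupts a module at times and with probabilities chosen by the user, and fit a point process model to the resulting logs. We distinguish two ways to operate an EI.

- **Definition 1.** *Persistent injection* uses the same probability at every frame.
- **Definition 2.** *Rectangular-wave injection* alternates periodically between one interval at the largest permitted probability and one interval without injection. It is a *square wave* if the two intervals have equal length.

Pan et al. use persistent injection and a square wave with 50-second blocks, in order to imitate weather. They do not treat the schedule as a design variable. Yet the schedule can change the order of magnitude of the information about EP, so it is natural to ask which schedule is best. Three challenges arise.

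1. *Design challenge: an unrestricted class of policies.* The injection probability may depend on the whole past of the experiment.
2. *Optimization challenge: an amplitude constraint.* A probability is bounded at every instant. Information is convex in the input, so local optimality conditions do not certify a maximum.
3. *Depth challenge: a high-dimensional state.* A distant link receives the injected signal only after all earlier stages have filtered it.

Regarding the design challenge, classical input design optimizes the spectrum of the input under a power constraint, and finitely many sinusoids are then optimal (Mehra, 1974; Goodwin and Payne, 1977). Such spectra cannot in general be realized at full power by a signal of the corresponding bounded amplitude.

Regarding the optimization challenge, convexity favors inputs with two values but does not locate the switches. For linear systems, Manchester (2010) gives a semidefinite relaxation that is accurate to a factor $2/\pi$. In continuous time, replacing each sinusoid by a square wave guarantees the factor $8/\pi^2$, the power in the fundamental frequency. Neither argument decides whether a more elaborate switching pattern can do better.

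Regarding the depth challenge, periodic controls suffice for planar systems under suitable conditions (Artstein and Bright, 2010), but that argument is confined to two dimensions. The closest other results concern periodic stripes in one-dimensional media with competing interactions (Müller, 1993; Giuliani et al., 2006, 2009). They prove exact periodicity when the attraction is local and the repulsion is reflection positive. The interaction produced by a deep pipeline is not of this form.

This paper makes the following contributions, which to our knowledge are new.

- **Optimality of a square wave at every depth.** In the small-signal limit, every other schedule is dominated by one square wave. If the decay rates are equal, one square wave is also D-optimal for all links jointly.
- **A monotonicity theorem for bounded signals.** It yields periodic optimizers when both attraction and repulsion are nonlocal, without reflection positivity.
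- **A complete class at every signal strength.** For the first link, mixtures of rectangular waves dominate all schedules.

**Table 1. Existing results and the results of this paper**

| Challenge | Existing results | This paper |
|---|---|---|
| Design | Fixed schedules, or a power constraint | All randomized and adaptive policies |
| Optimization | Factors $2/\pi$ and $8/\pi^2$ for linear systems | Exact optimizers in the linear limit of a pipeline |
| Depth | Planar systems, or local attraction | Any number of stages and any decay rates |

Section 2 states the model and the results, Section 3 evaluates the optimal schedules, and Section 4 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Data Generation with an EI Policy

The EI acts on stage $0$ at the frames $i/\nu$, $0\le i<\nu T$, where $\nu,T\ge1$ and $\nu T$ is an integer. At frame $i$ it creates an error with probability $p_i\in[0,\bar p]$. A *policy* may choose $p_i$ from the past logs and external randomization. We encode it by

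$$u(t)=2p_i/\bar p-1,\qquad i/\nu\le t<(i+1)/\nu,$$

extended with period $T$.

More generally, a *schedule* is a random periodic measurable function $u:\mathbb R\to[-1,1]$, and $\langle\cdot\rangle$ denotes the expected average over one period. The square wave with block length $\tau$ is $w_\tau(t)=\operatorname{sign}\sin(\pi t/\tau)$. Its slow limit $w_\infty$ is the constant $+1$ or $-1$, each with probability $1/2$. We count the constants $\pm1$ among the rectangular waves.

### 2.2 Model Formulation

We use the model of Pan et al. (2026) with one module per stage. The system starts empty, and the errors $N_j$ of every stage are logged. Stage $j=1,\dots,S$ has intensity

$$\lambda_j(t)=\nu\ell_j+\sum_{t_i\in N_{j-1},\ t_i<t}\alpha_je^{-\beta_j(t-t_i)} .\tag{1}$$

Here $\ell_j,\alpha_j,\beta_j>0$, and $\ell_j$ is the mean number of primary errors per frame. *Link $j$* is the propagation from stage $j-1$ to stage $j$. Its gain is $a_j=\alpha_j/\beta_j$, and its delay density is $k_j(t)=\beta_je^{-\beta_jt}$ for $t>0$.

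Put $x_0=u$, $m_0=\bar p/2$, $\eta_0=1$, and

$$x_j=k_j*x_{j-1},\qquad y_j=k_j*x_j,\qquad v_j=x_j-y_j=\dot y_j/\beta_j,$$

$$m_j=\ell_j+a_jm_{j-1},\qquad \eta_j=\eta_{j-1}a_jm_{j-1}/m_j .$$

The number $\eta_j\in(0,1)$ is the share of stage-$j$ errors that descend from injections when the EI runs at half load. It decreases with $j$. It does so geometrically if the gains are bounded away from $1$ from below and the $\ell_j$ are bounded away from $0$.

### 2.3 Schedule Optimization

#### 2.3.1 Information Matrix

The likelihood factors over the stages, and the policy contributes no factor that depends on the parameters. The Fisher information is therefore block diagonal. The block for $(\ell_j,\log a_j,\log\beta_j)$ is

$$\mathcal I_j=\mathbb E\int_0^T\frac{\nabla\lambda_j\nabla\lambda_j^\top}{\lambda_j}\,dt .$$

Define a $3\times3$ matrix $M_j$ and its $2\times2$ Schur complement $J_j$ by

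$$M_j(u)=\Big\langle\frac{(1,x_j,v_j)^\top(1,x_j,v_j)}{1+\eta_jx_j}\Big\rangle,\qquad 
\mathbf c^\top J_j(u)\mathbf c=\min_{c_0}\Big\langle\frac{(c_0+c_1x_j+c_2v_j)^2}{1+\eta_jx_j}\Big\rangle .\tag{2}$$

**Proposition 1.** *There is an invertible matrix $B_j$, independent of the policy, such that uniformly over all policies*

$$\mathcal I_j/(\nu T)=B_jM_j(u)B_j^\top+O(\nu^{-1/2}+T^{-1}).$$

*With $\ell_j$ unknown, the information for $(\log a_j,\log\beta_j)$ is*

$$\nu T\{m_j\eta_j^2J_j(u)+O(\nu^{-1/2}+T^{-1})\}.$$

*Under persistent injection it is only $O(\nu+T)$.*

The design problem is thus to make $M_j$ or $J_j$ large in the Loewner order $\succeq$. We write $J_j^0$ for the *small-signal limit*, obtained by setting $\eta_j=0$ in (2). It is also the information matrix of the corresponding linear system observed in Gaussian white noise with an unknown offset.

#### 2.3.2 Smoothed Energy

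Let $r(t)=\langle u(\cdot)u(\cdot+t)\rangle=\int e^{i\omega t}F(d\omega)$, where $F$ is the spectral measure of $u$. Its mass is at most $1$. The energy left after Gaussian smoothing is

$$E_u(s)=\int e^{-s\omega^2}F(d\omega),\qquad s>0 .$$

Write $E_\tau$ for $E_{w_\tau}$. With sums over positive odd $n$,

$$E_\tau(s)=\frac8{\pi^2}\sum_n\frac{e^{-\pi^2n^2s/\tau^2}}{n^2},\qquad 
\tau\,\partial_\tau E_\tau(s)=\kappa(s/\tau^2),\qquad 
\kappa(s)=16s\sum_ne^{-\pi^2n^2s}.\tag{3}$$

**Theorem 1 (Monotonicity Property).** *For every schedule $u$ and every $\tau\in(0,\infty)$, the function*

$$\Phi(s)=\frac{E_u(s)-E_\tau(s)}{\kappa(s/\tau^2)}$$

*is nondecreasing on $(0,\infty)$.*

In particular, $E_u-E_\tau$ changes sign at most once, from negative to positive.

This has a consequence for stripe formation. Let $\sigma$ be a finite signed measure on $(0,\infty)$ that is nonnegative below some $s_0$ and nonpositive above it. Choose $\tau$ with $E_\tau(s_0)=E_u(s_0)$, or take a limit if this value is $0$ or $1$. Theorem 1 gives

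$$\int E_u\,d\sigma\le\sup_\tau\int E_\tau\,d\sigma .$$

So equal stripes, or their limits, are optimal whenever the attraction is a mixture of narrow Gaussians and the repulsion is a mixture of wider ones.

#### 2.3.3 Optimality Properties

**Theorem 2 (Optimality at Every Depth).** *For every link $j$ and every schedule $u$, there is $\tau\in(0,\infty]$, depending only on $u$ and $\beta_1,\dots,\beta_j$, such that*

$$J_j^0(w_\tau)\succeq J_j^0(u)\qquad\text{and}\qquad J_j(w_\tau)\succeq(1-\eta_j)J_j(u).$$

*The first relation is an equality only if $u$ is $w_\tau$ up to a random time shift.*

The theorem applies to every criterion that respects the Loewner order, including D-, A- and E-optimality. In the small-signal limit, the search over all policies reduces to a search over one number.

**Theorem 3 (Joint Optimality).** *If $\beta_1=\dots=\beta_S$, then $\prod_{j=1}^S\det J_j^0(u)$ is maximized over all schedules by a square wave with finite block length. The maximizer is unique up to a random time shift.*

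The factor $1-\eta_j$ is weakest at the first link. There it can be removed by allowing unequal blocks.

**Theorem 4 (Optimality at Every Signal Strength).** *For every $\eta_1\in[0,1)$ and every schedule $u$, we have $M_1(u)\preceq M$ for some $M$ in the closed convex hull of*

$$\{M_1(w):w\text{ is a rectangular wave}\}.$$

A convex combination is realized by running the waves one after another.

### 2.4 Schedule Evaluation

Put $Y_j=\langle y_j^2\rangle$ and $V_j=\langle v_j^2\rangle$. Periodicity gives $\langle v_j\rangle=\langle y_jv_j\rangle=0$, so

$$\mathbf c^\top J_j^0(u)\mathbf c=c_1^2\big(Y_j-\langle u\rangle^2\big)+(c_1+c_2)^2V_j .\tag{4}$$

For a square wave, the determinant is $Y_jV_j$. The information for $\log\beta_j$, with the other parameters unknown, is $Y_jV_j/(Y_j+V_j)$. With $\xi_{i,n}=\beta_i^2/(\beta_i^2+\pi^2n^2/\tau^2)$ and positive odd $n$,

$$Y_j=\frac8{\pi^2}\sum_n\frac{\xi_{j,n}}{n^2}\prod_{i\le j}\xi_{i,n},\qquad 
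V_j=\frac8{\pi^2}\sum_n\frac{1-\xi_{j,n}}{n^2}\prod_{i\le j}\xi_{i,n}.\tag{5}$$

## 3 Case Study

### 3.1 Setup

We evaluate (5) in the small-signal limit. The numbers below are rounded values of explicit formulas; no simulation was run. By Theorem 2, the efficiencies are relative to the best of all schedules.

### 3.2 Result - First Link

With $h=\beta_1\tau/2$, the series sum to

$$Y_1=1-\frac{3\tanh h}{2h}+\frac{\operatorname{sech}^2h}2,\qquad 
V_1=\frac{\tanh h}{2h}-\frac{\operatorname{sech}^2h}2 .$$

The best block length is about $4.8/\beta_1$ for estimating $\beta_1$, and about $6.2/\beta_1$ for the D-criterion.

**Table 2. Efficiency of injection schedules**

| Schedule | Efficiency for $\beta_1$ | Efficiency for $\sqrt{\det J_1^0}$ |
|---|---|---|
| Persistent | 0 | 0 |
| $\beta_1\tau=2$ | 0.38 | 0.38 |
| $\beta_1\tau=4.8$ | 1.00 | 0.96 |
| $\beta_1\tau=6.2$ | 0.94 | 1.00 |
| $\beta_1\tau=15$ | 0.48 | 0.81 |

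As an illustration, take the decay rate $0.3$ from the numerical study of Pan et al., measured per second, and the 50-second blocks from their physics-based study. This gives the last row. Blocks of about 16 seconds would halve the asymptotic variance of the estimated decay rate.

### 3.3 Result - Deep Links

Let all decay rates equal $\beta$ and put $\tau=\theta\sqrt j/\beta$. Dominated convergence in (5) gives

$$\frac{jY_jV_j}{Y_j+V_j}\longrightarrow\frac12\kappa(\theta^{-2})\qquad(j\to\infty).$$

This limit peaks near $\theta=3.15$. Useful blocks therefore scale with the standard deviation $\sqrt j/\beta$ of the propagation delay, which is much shorter than its mean $j/\beta$.

## 4 Conclusion

At a high frame rate, persistent injection gives information of order at most $\nu+T$ about EP, whereas a square wave gives order $\nu T$. In the small-signal limit, no randomization, feedback or finer switching pattern improves on the best square wave, at any depth. For the first link, mixtures of rectangular waves suffice at every signal strength.

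Several questions remain. The designs are locally optimal, so their block lengths require preliminary parameter values. For $j\ge2$ and $\eta_j>0$, we have proved optimality only up to the factor $1-\eta_j$. Joint design with unequal decay rates, and simultaneous injection into parallel modules, are not covered.

## Appendix A: Details of the Information Matrix

**Proof of Proposition 1.** Let $K$ be a convolution of one or more exponential densities. We claim that, for $0\le t\le T$,

$$\nu^{-1}(K*N_j)(t)=m_j\{1+\eta_j(K*x_j)(t)\}+\varepsilon(t),\qquad 
(\mathbb E\,\varepsilon(t)^2)^{1/2}\le C(\nu^{-1/2}+e^{-ct}),\tag{A.1}$$

with constants independent of the policy, $\nu$ and $T$.

For $j=0$, write

$$N_0=\nu m_0(1+u)\,dt+\mathcal M_0+Q,\qquad \mathcal M_0=N_0-\sum_ip_i\delta_{i/\nu}.$$

The increments of $\mathcal M_0$ are martingale differences, so $\mathbb E(K*\mathcal M_0)^2\le C\nu$. The cumulative mass of $Q$ stays in $[0,1]$ and $K$ has bounded variation, so $|K*Q|\le C$. Replacing the empty past by the periodic extension of $u$ costs $Ce^{-ct}$. This proves (A.1) for $j=0$.

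For $j\ge1$, put $\mathcal M_j=N_j-\lambda_j\,dt$. Then

$$K*N_j=K*\mathcal M_j+\nu\ell_j\int_0^tK+a_j(K*k_j)*N_{j-1}.$$

By induction $\mathbb E\lambda_j\le C\nu$, so the martingale isometry gives $\mathbb E(K*\mathcal M_j)^2\le C\nu$. Applying the induction hypothesis to $K*k_j$ proves (A.1).

Since $\beta_j\partial_{\beta_j}k_j=k_j-k_j*k_j$, it follows that

$$z:=\nabla\lambda_j/\nu=z'+\varepsilon,\qquad 
z'=(1,\ m_j-\ell_j+m_j\eta_jx_j,\ m_j\eta_jv_j)^\top,$$

where $\varepsilon$ obeys the bound in (A.1). Moreover $\lambda_j/\nu=\ell_j+z_2$, both $z_2$ and $z_2'$ are nonnegative, and $z'$ is bounded. Hence

$$\Big\|\frac{zz^\top}{\ell_j+z_2}-\frac{z'z'^\top}{\ell_j+z_2'}\Big\|\le C(|\varepsilon|+|\varepsilon|^2).$$

Averaging gives the first assertion, with $B_j$ defined by $z'=\sqrt{m_j}\,B_j(1,x_j,v_j)^\top$. The upper left entries are bounded away from zero, so taking Schur complements gives the second.

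Under persistent injection $z'$ is constant. The Schur complement of $\mathcal I_j$ then has norm at most

$$\frac{\nu}{\ell_j}\int_0^T\mathbb E|\varepsilon|^2\,dt=O(T+\nu).\qquad\square$$

The same estimates apply when a fixed rectangular wave is sampled at the frames. Every such wave is therefore realized by a policy within the stated error.

## Appendix B: Proofs of the Monotonicity and Optimality Properties

### B.1 Proof of the Monotonicity Property

By rescaling time we take $\tau=1$. We split the Gaussian into two parts. The first involves only lags in $[0,1]$ and is controlled by a triangle inequality. The second is nonnegative and vanishes on the spectrum of $w_1$.

This splitting is the extremal Gaussian minorant of Carneiro et al. (2013). Certifying a periodic optimum by interpolation follows Cohn and Kumar (2007). The new step is to show that both contributions are monotone after division by $\kappa$.

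For $b>0$, write $\tilde f=\int_0^\infty e^{-b^2s}f(s)\,ds$. Let

$$g(t,s)=\frac{t\,e^{-t^2/(4s)}}{4\sqrt\pi\,s^{3/2}},$$

so that $\tilde g=\frac12e^{-bt}$ for $t>0$. Define

$$\psi(t,s)=\sum_{m\ge1}(-1)^{m-1}m\{g(m-1+t,s)+g(m+1-t,s)\},\qquad q(s)=\psi(1,s).$$

The function $\psi$ is smooth on $[0,2]\times(0,\infty)$ and symmetric about $t=1$. The function $q$ extends smoothly to $s=0$, with $q(0)=0$. Termwise integration, which converges absolutely and uniformly in $t\in(0,1]$, gives

$$\tilde q=\frac1{4\cosh^2(b/2)},\qquad\tilde\psi=\tilde q\,\cosh\big(b(1-t)\big).\tag{B.1}$$

We have $\cosh(b/2)=\prod_{n\text{ odd}}(1+b^2/(\pi^2n^2))$. Thus $4q$ is the density of a convergent sum of independent exponential variables. Convolution and weak limits preserve log-concavity, so $q$ is positive and log-concave on $(0,\infty)$.

The first lemma rests on the classical triangle inequality for covariances of two-valued signals (McMillan, 1955).

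**Lemma 1.** *The function $\Gamma(t)=1-t^{-2}\int_0^t(1-r(z))\,dz$ is nondecreasing for $t>0$.*

*Proof.* For $d,e,f\in[-1,1]$ we have $1-df\le(1-de)+(1-ef)$. Indeed, both sides are affine in each variable, and the inequality holds at the vertices of the cube. Hence $\gamma=1-r$ satisfies $\gamma(t)\le\gamma(z)+\gamma(t-z)$. Integrating over $z\in[0,t]$ gives $t\gamma(t)\le2\int_0^t\gamma$, which is $\Gamma'\ge0$. $\square$

**Lemma 2.** *Put $D_s(\omega)=4\cos^2(\omega/2)\int_0^se^{-\omega^2z}q(s-z)\,dz$. Then*

$$E_u(s)-E_1(s)=2\int_0^1t^2\psi(t,s)\Gamma(t)\,dt+\int D_s\,dF,\qquad 
\kappa(s)=2\int_0^1t^2\psi(t,s)\,dt .\tag{B.2}$$

*Proof.* A direct integration gives

$$\int_0^1\cosh\big(b(1-t)\big)\frac{\sin\omega t}{\omega}\,dt=\frac{\cosh b-\cos\omega}{b^2+\omega^2}.$$

Also $2(\cosh b-\cos\omega)+4\cos^2(\omega/2)=1/\tilde q$. By (B.1) and uniqueness of Laplace transforms,

$$e^{-s\omega^2}=2\int_0^1\psi(t,s)\frac{\sin\omega t}\omega\,dt+D_s(\omega).$$

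Integrate against $F$, using

$$\int\frac{\sin\omega t}{\omega}\,F(d\omega)=\int_0^tr(z)\,dz=t-t^2+t^2\Gamma(t).$$

For $w_1$ we have $r(t)=1-2t$ on $[0,1]$, so $\Gamma=0$ there. Its spectrum lies on the odd multiples of $\pi$, where $D_s=0$. Subtracting the formula for $w_1$ from that for $u$ proves the first identity.

The Laplace transform of $2\int_0^1t^2\psi\,dt$ is

$$\frac{\sinh b-b}{b^3\cosh^2(b/2)}=16\sum_{n\text{ odd}}(b^2+\pi^2n^2)^{-2}=\tilde\kappa .$$

The first equality follows by differentiating $\sum_{n\text{ odd}}(b^2+\pi^2n^2)^{-1}=\tanh(b/2)/(4b)$. This proves the second identity. $\square$

Let $H_s(t,z)>0$ be the Dirichlet heat kernel of $\partial_s=\partial_t^2$ on $(0,1)$. We use the following consequence of the theorem of Karlin and McGregor (1959): if $z_1<z_2$, then $H_s(t,z_2)/H_s(t,z_1)$ is nondecreasing in $t$.

Put $P(t,s)=\partial_zH_s(t,0)$. Then

$$\tilde P=\frac{\sinh(b(1-t))}{\sinh b},\qquad P(1-t,s)=-\partial_zH_s(t,1),\qquad P(1,s)=0.$$

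Hopf's boundary lemma gives $P>0$ on $(0,1)$ and $\partial_tP(1,s)<0$.

**Lemma 3.** *Fix $s>0$ and $c\le q'(s)/q(s)$, and put $\chi(t)=\partial_s\psi(t,s)-c\,\psi(t,s)$. Then $\chi(t)/P(t,s)$ is nondecreasing on $(0,1)$.*

*Proof.* Let $0<s'<s$. Sending $z_1\to0$ in the Karlin–McGregor property shows that $H_{s'}(t,z)/P(t,s')$ is nondecreasing in $t$. Sending $z_2\to1$ shows that $H_{s'}(t,z)/P(1-t,s')$ is nonincreasing in $t$. The semigroup property gives

$$P(t,s)=\int_0^1H_{s'}(t,z)P(z,s-s')\,dz.$$

Hence the first two of the functions

$$-\frac{P(t,s')}{P(t,s)},\qquad\frac{P(1-t,s')}{P(t,s)},\qquad\frac{\partial_sP(t,s)}{P(t,s)}\tag{B.3}$$

are nondecreasing in $t$. So is the third, being the limit of $\{1-P(t,s')/P(t,s)\}/(s-s')$ as $s'\uparrow s$.

By (B.1), $\tilde\psi$ solves $\partial_t^2\tilde\psi=b^2\tilde\psi$, with boundary limits $\frac12-\tilde q$ at $0$ and $\tilde q$ at $1$. Therefore

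$$\tilde\psi(t)=(\tfrac12-\tilde q)\tilde P(t)+\tilde q\,\tilde P(1-t).$$

Invert this transform and apply $\partial_s-c$. Since $q(0)=0$, we obtain

$$\chi(t)=\tfrac12(\partial_s-c)P(t,s)+\int_0^s\{P(1-t,s')-P(t,s')\}\,(q'-cq)(s-s')\,ds' .$$

Log-concavity gives $q'-cq\ge0$ on $(0,s]$. Divide by $P(t,s)$ and use (B.3). $\square$

**Lemma 4.** *For all $s>0$, $\kappa'(s)/\kappa(s)\le q'(s)/q(s)$.*

*Proof.* Take $c=q'(s)/q(s)$ in Lemma 3. Then $\chi(1)=0$, and $\chi'(1)=0$ by symmetry. Since $P(\cdot,s)$ has a simple zero at $1$, the nondecreasing function $\chi/P$ tends to $0$ there. Hence $\chi\le0$ on $(0,1)$. By (B.2), $\kappa'(s)-c\kappa(s)=2\int_0^1t^2\chi\,dt\le0$. $\square$

**Proof of Theorem 1.** Fix $s$ and take $c=\kappa'(s)/\kappa(s)$. By Lemma 4, Lemma 3 applies with this $c$. The function $t^2\Gamma$ is bounded on $(0,1]$, and $\partial_sD_s$ is bounded in $\omega$, locally uniformly in $s$. We may therefore differentiate (B.2) to get

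$$\kappa(s)\Phi'(s)=2\int_0^1t^2\chi(t)\Gamma(t)\,dt+\int4\cos^2\frac\omega2\int_0^se^{-\omega^2z}(q'-cq)(s-z)\,dz\,F(d\omega).$$

The second term is nonnegative because $q'-cq\ge0$ on $(0,s]$.

For the first term, the choice of $c$ gives $\int_0^1t^2\chi\,dt=0$. By Lemma 3, there is $t_0\in(0,1)$ with $\chi\le0$ before $t_0$ and $\chi\ge0$ after it. Lemma 1 then gives

$$\int_0^1t^2\chi(t)\Gamma(t)\,dt=\int_0^1t^2\chi(t)\{\Gamma(t)-\Gamma(t_0)\}\,dt\ge0 .$$

Thus $\Phi'(s)\ge0$. $\square$

### B.2 Proof of Optimality at Every Depth

Let $\phi$ be the density of a sum of independent exponential variables with rates $\beta_1^2,\dots,\beta_j^2$. Let $\phi_+$ be the density after adding one more with rate $\beta_j^2$.

**Lemma 5.** *We have $Y_j+V_j=\int E_u\phi\,ds$ and $Y_j=\int E_u\phi_+\,ds$. The ratio $R=\phi/\phi_+$ is strictly decreasing.*

*Proof.* The squared Fourier modulus of $k_i$ is

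$$\frac{\beta_i^2}{\beta_i^2+\omega^2}=\int_0^\infty e^{-s\omega^2}\beta_i^2e^{-\beta_i^2s}\,ds.$$

Parseval's identity and $\langle x_j^2\rangle=Y_j+V_j$ give the two formulas. Next,

$$\frac1{R(s)}=\int_0^s\beta_j^2e^{-\beta_j^2z}\,\frac{\phi(s-z)}{\phi(s)}\,dz.$$

The integrand is positive, and it is nondecreasing in $s$ because $\phi$ is log-concave. The range of integration grows with $s$, so $1/R$ is strictly increasing. $\square$

**Proof of Theorem 2.** We begin with the first relation. If $Y_j(u)=0$, then $u=0$ and any finite $\tau$ gives a strict improvement. If $Y_j(u)=1$, then $F=\delta_0$, so $u$ is a random constant $\pm1$. By (4), $\tau=\infty$ works, with equality only when $\langle u\rangle=0$.

Otherwise choose $\tau$ with $Y_j(w_\tau)=Y_j(u)$. This is possible because $Y_j(w_\tau)$ increases continuously from $0$ to $1$. Put $\Delta=E_u-E_\tau$, so that $\int\Delta\phi_+\,ds=0$.

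Suppose $\Delta\not\equiv0$. Then $\Delta$ takes both signs. By Theorem 1, it is nonpositive before some $s_0$ and nonnegative after it. By Lemma 5,

$$V_j(u)-V_j(w_\tau)=\int\Delta\phi\,ds=\int\Delta\,\phi_+\{R-R(s_0)\}\,ds<0 .$$

Equation (4) now gives the first relation, and the two matrices differ.

Suppose instead that $\Delta\equiv0$. Then $u$ and $w_\tau$ have the same spectral measure. In particular, the Fourier coefficient of $u$ at frequency $\pi/\tau$ has mean squared modulus $4/\pi^2$. For a function bounded by $1$, this modulus is at most the average of $|\cos|$, which is $2/\pi$. Equality holds only for translates of $w_\tau$. So $u$ is almost surely such a translate, and the first relation is an equality.

For the second relation, put $\zeta=c_1x_j+c_2v_j$. Under $w_\tau$, the pair $(x_j,\zeta)$ has the same distribution as $(-x_j,-\zeta)$ with respect to $\langle\cdot\rangle$. The Cauchy–Schwarz inequality gives

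$$\frac12\Big\{\frac{(\zeta+c_0)^2}{1+\eta_jx_j}+\frac{(\zeta-c_0)^2}{1-\eta_jx_j}\Big\}\ge\zeta^2 .$$

Hence $J_j(w_\tau)\succeq J_j^0(w_\tau)$. Finally, $1+\eta_jx_j\ge1-\eta_j$ gives $J_j^0(u)\succeq(1-\eta_j)J_j(u)$. $\square$

### B.3 Proof of Joint Optimality

**Proof of Theorem 3.** Rescale time so that every $\beta_j=1$. Put

$$Z_j(u)=\int\frac{F(d\omega)}{(1+\omega^2)^j}=\int_0^\infty E_u(s)\frac{s^{j-1}e^{-s}}{(j-1)!}\,ds .$$

Then $Y_j=Z_{j+1}$ and $V_j=Z_j-Z_{j+1}$, and $V_j$ is nonincreasing in $j$. By (4), the logarithm of the criterion is at most

$$\mathcal D(u)=\sum_{j=1}^S\log(Y_jV_j),$$

with equality for square waves. Since $\mathcal D(w_\tau)\to-\infty$ as $\tau\to0$ or $\tau\to\infty$, it has a finite maximizer $\tau$.

At $w_\tau$, the partial derivatives of $\mathcal D$ with respect to $Z_1,\dots,Z_{S+1}$ are

$$d_1=\frac1{V_1},\qquad d_j=\frac1{V_j}-\frac1{V_{j-1}}+\frac1{Y_{j-1}}\quad(2\le j\le S),\qquad d_{S+1}=\frac1{Y_S}-\frac1{V_S}.$$

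Thus $d_1,\dots,d_S>0$. Let

$$\sigma(s)=e^{-s}\sum_{j=1}^{S+1}\frac{d_js^{j-1}}{(j-1)!}.$$

Stationarity in $\tau$ and (3) give $\int\kappa(s/\tau^2)\sigma(s)\,ds=0$. This forces $d_{S+1}<0$. By Descartes' rule of signs, $\sigma$ is positive before some $s_0$ and negative after it. Concavity of the logarithm and Theorem 1 now give

$$\mathcal D(u)-\mathcal D(w_\tau)\le\int(E_u-E_\tau)\sigma\,ds=\int\{\Phi(s)-\Phi(s_0)\}\,\kappa(s/\tau^2)\,\sigma(s)\,ds\le0 .$$

By strict concavity, equality requires $Y_1(u)=Y_1(w_\tau)$ and $V_1(u)=V_1(w_\tau)$. The proof of Theorem 2 then shows that $u$ is a translate of $w_\tau$. $\square$

### B.4 Proof of Optimality at Every Signal Strength

Take $\beta_1=1$ and drop the index $j=1$, so that $\dot x=u-x$ and $\dot y=v=x-y$. We compare speeds at equal levels of $y$, an idea that goes back to the comparison theorem of Kolmogorov (1939).

For $|x|<1$ define

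$$U_+=(1-x)e^{v/(1-x)},\qquad U_-=(1+x)e^{-v/(1+x)} .$$

Direct differentiation gives

$$\frac d{dt}\log U_\pm=\frac{v(u\mp1)}{(1\mp x)^2},\qquad 
\frac{\partial}{\partial v}\log U_\pm\Big|_{y\text{ fixed}}=\frac v{(1\mp x)^2}.\tag{B.4}$$

At a fixed level $y$ and a fixed sign of $v$, both functions therefore increase strictly with $|v|$.

Call a maximal time interval on which $v\ne0$ a *stroke*. When $v=0$ we have $U_\pm=1\mp y$. So by (B.4), a stroke in either direction whose range of $y$ is $(A,B)$ satisfies

$$U_+\le1-A,\qquad U_-\le1+B .\tag{B.5}$$

**Lemma 6.** *For $-1<A<B<1$, some rectangular wave has exactly two strokes per period, both with range $(A,B)$. At each level and in each direction, its speed is at least that of every state satisfying (B.5).*

*Proof.* Start at $x=y=A$ with $u=1$. Then $U_+$ is constant and $v>0$, while $U_-$ rises from $1+A$ toward $2$. Switch to $u=-1$ when $U_-=1+B$.

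Now $U_-$ is constant and $v/(1+x)$ decreases at unit rate. Hence $v$ vanishes once, at $y=B$. After that, $U_+$ rises from $1-B$ toward $2$. Switch back to $u=1$ when $U_+=1-A$.

Then $v/(1-x)$ increases at unit rate, and the state returns to $x=y=A$. One of the inequalities in (B.5) is an equality at every point of this orbit. The speed comparison follows from the second formula in (B.4). $\square$

**Lemma 7.** *Let $\varphi(y,v)$ be continuous and convex on $\{|y|\le1,\ |y+v|\le1\}$. Let $\rho$ be the supremum of $\langle\varphi\rangle$ over rectangular waves. Then $\langle\varphi\rangle\le\rho$ for every schedule.*

*Proof.* It suffices to treat deterministic $u$. Step functions with values $\pm1$ and the same period approximate $u$ weakly, and the corresponding $x$ and $y$ converge uniformly. We may thus assume that $u$ is a nonconstant step function of this kind.

Then $|x|,|y|<1$. On each step, $v$ is $e^{-t}$ times a nonzero affine function. So there are finitely many strokes per period, and

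$$\int_{\text{period}}(\varphi-\rho)\,dt=\sum_{\text{strokes}}\ \int_{\text{range}}\frac{\varphi(y,v)-\rho}{|v|}\,dy .\tag{B.6}$$

Convexity gives $\varphi(y,0)\le\max\{\varphi(1,0),\varphi(-1,0)\}\le\rho$. Therefore the integrand

$$\frac{\varphi(y,v)-\varphi(y,0)}{|v|}-\frac{\rho-\varphi(y,0)}{|v|}$$

is nondecreasing in $|v|$ for each sign of $v$.

Let $n(y)$ count the upward strokes that cross level $y$. Except at finitely many levels, it also counts the downward strokes. Ignoring those levels, split each set $\{n\ge k\}$, $k\ge1$, into maximal intervals $(A,B)$.

We claim that at a level $y\in(A,B)$, the $k$th fastest crossing in either direction satisfies (B.5). Suppose it had $U_+>1-A$. Then all $k$ fastest crossings in that direction would have $U_+>1-A$. By (B.5) applied to their own ranges, those $k$ strokes would all extend below $A$. This contradicts the maximality of $(A,B)$. The argument for $U_-$ is the same.

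By Lemma 6, the $k$th fastest crossing is no faster than the rectangular wave with range $(A,B)$. Hence (B.6) is at most the sum, over all $k$ and $(A,B)$, of the integrals of $\varphi-\rho$ over one period of these waves. Each of those integrals is nonpositive. $\square$

**Proof of Theorem 4.** Let $\mathcal K$ be the closed convex hull in the statement. It is compact, so the set of symmetric matrices dominated by some element of $\mathcal K$ is closed and convex.

Suppose $M_1(u)$ lies outside this set. Separation gives a matrix $Q\succeq0$ with

$$\operatorname{tr}\{QM_1(u)\}>\sup_{M\in\mathcal K}\operatorname{tr}(QM).$$

The function

$$\varphi=\frac{(1,x,v)\,Q\,(1,x,v)^\top}{1+\eta_1x},\qquad x=y+v,$$

is convex, being a sum of squares of affine functions divided by a positive affine function. Since $\langle\varphi\rangle=\operatorname{tr}\{QM_1(u)\}$, this contradicts Lemma 7. $\square$
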